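\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Nonlinear Online Learning with Few Nystr\"om Updates:\\
Optimal Regret in Landmarks, Rank and Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adaptive Nystr\"om learner stores $m$ landmark points, predicts through a feature map of rank $r$, and changes this map $\tau$ times during $T$ rounds. The regret bound of Si, Kumar and Li for such a learner contains a $\sqrt T$ term, a penalty that grows with $\tau$, and an approximation error no smaller than the $(r+1)$-st eigenvalue of the kernel matrix. We give a randomized learner whose bound has none of these limitations, together with matching lower bounds. If the eigenvalues are at most $Ti^{-\alpha}$ with $\alpha>1$, and $2\le r\le\min(m,\tau)$, the minimax regularized regret on adaptively chosen streams is
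\[
\Theta\Big(\log T+\frac{T}{m^{\alpha}}+\frac{T\log r}{\tau\,r^{\alpha-1}}\Big).
\]
We also determine the rate up to constants for unrestricted and for approximately low-rank kernel matrices. At a budget where our regret is logarithmic, deterministic landmark selection from kernel values can be forced to have linear regret.
\end{abstract}

\noindent\textbf{Keywords:} Online Learning, Kernel Methods, Nystr\"om Approximation, Minimax Regret.

\section{Introduction}

An online learner must predict on each data point as it arrives, with little memory and without returning to earlier points. Kernels allow it to fit nonlinear functions, but an exact kernel model grows with the stream. The Nystr\"om method~\cite{WS} limits this growth by building a finite feature map from a few \emph{landmark} points and training a linear model on it.

Landmarks chosen at the start may describe the later stream badly. Si, Kumar and Li~\cite{SKL} therefore proposed NOLANA, which moves the landmarks by online $k$-means and refits the model whenever the map changes. A change of map costs much more than a gradient step. The method thus has three resources: the number of landmarks $m$, the rank $r$ of the map, and the number of updates $\tau$. Its regret theorem does not say how these should be balanced. It charges a penalty for every update and leaves the benefit of updates inside an approximation error, which is measured experimentally.

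In this paper we determine the optimal regret as a function of all three resources. Our learner, LANOL, treats an update as a random correction that makes the gradient unbiased. Updates then reduce variance, and the model never has to be refitted. When the eigenvalues decay like $Ti^{-\alpha}$, rank and updates can be exchanged for each other, and their joint cost is of order $T\log r/(\tau r^{\alpha-1})$. We prove that no learner does better, including the logarithm. For example, with $m=T^{1/(2\alpha)}$ landmarks, regret $O(\sqrt T)$ is attained with rank $2$ and $\sqrt T$ updates, or with rank $m$ and $m\log T$ updates. With $m=r=\tau=T^{1/\alpha}$ the regret is $O(\log T)$. The three limits hold on every run, and the regret bounds hold in expectation.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setting} defines the problem. Section~\ref{sec:method} presents and analyzes the method. Section~\ref{sec:lower} proves the lower bounds and the minimax rates.

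\section{Related Work}\label{sec:related}

One group of online kernel methods bounds the number $m$ of stored points but may change them in every round. BOGD~\cite{Zhao} uses unbiased random removal, and the worst-case unregularized regret is of order $\sqrt T+T/\sqrt m$~\cite{LL22}. A second group builds an explicit feature map. NOGD~\cite{Lu} fixes the first $m$ points as landmarks, and NOLANA~\cite{SKL}, the work closest to ours, adapts them. SkeGD~\cite{ZL} and FORKS~\cite{Wen} refresh a sketch periodically. A third group grows a dictionary and obtains bounds in terms of the spectrum, using either ridge leverage scores~\cite{CLV,JGR} or a deterministic test of approximate linear dependence (ALD)~\cite{Engel,Orabona,LL23a,LL23b}. For a growing dictionary, $m$, $r$ and $\tau$ are essentially one number. Several of these papers use curvature of the loss, which we do not assume. We know of no earlier result that gives the optimal dependence on $r$ and $\tau$.

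Lower bounds for low-rank kernel approximation in batch learning appear in~\cite{CMS}. Online optimization with few switches~\cite{Chen,SK} limits how often the \emph{model} changes. Here the model may change in every round, and only the subspace containing it is constrained.

Our landmark selection rule is the residual sampling of Bhaskara et al.~\cite{BLVZ}; see also~\cite{Brav}. Determinants are a familiar tool for analyzing such rules~\cite{DV,CMP,Epp}. The analyses of online row sampling for adaptive streams in~\cite{JPW,KS} establish subspace embeddings at the price of a dimension factor. We need only a bound on residuals, and obtain it without that factor. We also borrow increasing weights for strongly convex optimization~\cite{LSB} and the auxiliary-iterate argument of~\cite{NJLS}. A sampled gradient with a control variate was used for budgeted kernel learning in~\cite{LL24}.

\section{Nonlinear Online Learning with Limited Updates}\label{sec:setting}

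Let $\kappa$ be a kernel with $\kappa(x,x)\le1$, Hilbert space $\cH$ and feature map $\varphi$. Let $\ell(y,\cdot)$ be convex and $L$-Lipschitz, and let $\lambda>0$ and $T\ge2$. In round $t$ the learner announces $f_t\in\cH$, and the adversary then chooses $(x_t,y_t)$. Writing $\varphi_t=\varphi(x_t)$, the loss and regret are those of~\cite{SKL}:
\[
L_t(f)=\frac\lambda2\|f\|^2+\ell(y_t,\ip{f}{\varphi_t}),\qquad
\Reg=\sum_{t=1}^T\big(L_t(f_t)-L_t(f^*)\big),
\]
where $f^*$ minimizes $\sum_tL_t$ over $\cH$. The optimality condition gives $\|f^*\|\le L/\lambda$. In our upper bounds the adversary may also see all past random choices of the learner.

An \emph{$(m,r,\tau)$-learner} holds a set $M_t$ of at most $m$ landmarks, with $M_1=\emptyset$ and $M_{t+1}\subseteq M_t\cup\{x_t\}$. It also holds a subspace $V_t\subseteq\spn\varphi(M_t)$ of dimension at most $r$, and it must choose $f_t\in V_t$. The Nystr\"om feature map is the projection of $\varphi(\cdot)$ onto $V_t$. Round $t$ is an \emph{update} if $(M_{t+1},V_{t+1})\ne(M_t,V_t)$, and at most $\tau$ updates are allowed. We assume $m\ge r\ge2$ and $\tau\ge1$. Since an update adds at most one landmark, $\dim V_t\le\bar r:=\min(r,\tau)$.

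Let $K$ be the kernel matrix of the stream, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. Put
\[
\tail_k(K)=\sum_{i>k}\mu_i,\qquad \Lambda(x)=\log(eT/x).
\]
Recall that $\tail_k(K)$ is the least total squared distance from the $\varphi_t$ to a subspace of dimension at most $k$. An adversary \emph{respects} a class $\cK$ of kernel matrices if $K\in\cK$ on every run.

The main theorem of~\cite{SKL} states that NOLANA, with learning rate $\eta$, satisfies
\begin{equation}\label{eq:old}
\Reg\le\frac{\|\mathbf w_T^*\|^2}{2\eta}+\frac\eta2L^2T+\tau(R+C)
+\frac1{2T\lambda}\sum_{t=1}^T\|K-\bar K_t\|_2 .
\end{equation}
Here $\bar K_t$ is the rank-$r$ approximation given by the map of round $t$, and $\mathbf w_T^*$ is the best model for the last map. The quantities $R$ and $C$ are the largest squared jumps of the learner's model and of the best model at an update.

\section{Proposed Method}\label{sec:method}

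We first describe Residual Landmark Selection (RELS), which finds a subspace close to the stream. We then use it in Lazy Nystr\"om Online Learning (LANOL) and analyze the result.

\subsection{Residual Landmark Selection}

For a landmark set $X$, let $P_X$ be the projection onto $\spn\varphi(X)$. Let $\rho_t^X=\|(I-P_X)\varphi_t\|^2$, with $X$ taken at the start of round $t$. Algorithm~\ref{alg:rels} accepts a point with probability proportional to this residual. We allow other procedures to add points to $X$ as well.

\begin{algorithm}[ht]
\caption{Residual Landmark Selection (RELS)}\label{alg:rels}
\KwIn{A cap $b\ge0$; a schedule for the threshold $\epsilon\ge1$.}
Start with $X=\emptyset$ and the sampler open\;
\For{$t=1,\dots,T$}{
Set $\epsilon$, or close the sampler, according to the schedule\;
If the sampler is open, accept $x_t$ into $X$ with probability $\rho_t^X/\epsilon$\;
}
\end{algorithm}

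\noindent\textbf{Threshold Schedules:} For a class $\cK$ and $b\ge1$, define
\begin{equation}\label{eq:Gamma}
\psi_b=\inf_{s>0}\ \sup_{K\in\cK}\ s\det(I+K/s)^{2/b},\qquad
\Gamma_b=\min\{T,\ b+eb\psi_b+Te^{-b}\},
\end{equation}
and set $\Gamma_0=T$. The \emph{tuned} schedule uses $\epsilon=\max(1,e\psi_b)$ and closes after $b$ acceptances. The \emph{doubling} schedule needs no knowledge of $\cK$. It has $N_*=1+\lceil\log_2T\rceil$ levels $i=0,\dots,N_*-1$. Level $i$ uses $\epsilon=2^i$ until $\nu=\lfloor b/N_*\rfloor$ points have been accepted at that level. The sampler closes after the last level.

\medskip\noindent\textbf{Counting Landmarks:} On an adaptive stream, the leading eigenvectors of $K$ depend on the sampler's coins, so we cannot fix them in advance. We use a ratio of determinants instead.

\begin{lemma}\label{lem:count}
Fix $\epsilon,s>0$. Suppose that in each round, conditionally on the past and on $x_t$, a \emph{counted} insertion of $x_t$ into $X$ occurs with probability at most $\rho_t^X/\epsilon$. Arbitrary uncounted insertions may follow. Then the number $N$ of counted insertions satisfies
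\[
\E\big[(\epsilon/s)^N\det(I+K/s)^{-2}\big]\le1 .
\]
\end{lemma}

\begin{proof}
At the start of round $t$, let $Q=I+s^{-1}\sum_{i<t}\varphi_i\otimes\varphi_i$ and $F=\varphi(X)^\perp$. Let $Q_F$ be the compression of $Q$ to $F$. Both operators are the identity plus a positive semidefinite operator of finite rank, so their determinants are defined and at least $1$. For a unit vector $u\in F$, Cramer's rule gives
\begin{equation}\label{eq:cramer}
\det Q_{F\cap u^\perp}=\ip{u}{Q_F^{-1}u}\det Q_F\le\det Q_F .
\end{equation}
With $N$ the current count, we show that $Z=(\epsilon/s)^N\det Q_F/(\det Q)^2$ is a supermartingale.

Let $\zeta=(I-P_X)\varphi_t$, $\rho=\|\zeta\|^2$ and $\gamma=\ip{\zeta}{Q_F^{-1}\zeta}/s$. We have
\[
\ip{\varphi_t}{Q^{-1}\varphi_t}=\sup_{h\in\cH}\big(2\ip{\varphi_t}{h}-\ip{h}{Qh}\big)\ge s\gamma,
\]
by restricting the supremum to $h\in F$. By the matrix determinant lemma, round $t$ multiplies the denominator of $Z$ by at least $(1+\gamma)^2$.

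Without a counted insertion, the numerator is multiplied by $1+\gamma$. With one, the new complement $F\cap\zeta^\perp$ is orthogonal to $\varphi_t$, so the term $\varphi_t\otimes\varphi_t$ does not affect the compression. By \eqref{eq:cramer}, the numerator is then multiplied by $(\epsilon/s)(s\gamma/\rho)$. Its expected factor is therefore at most
\[
1+\gamma+\frac\rho\epsilon\cdot\frac{\epsilon\gamma}{\rho}=1+2\gamma\le(1+\gamma)^2 .
\]
If $\rho=0$, no counted insertion occurs and the factor is $1$. Uncounted insertions cannot increase $Z$, again by \eqref{eq:cramer}. Initially $Z=1$. At the end $\det Q=\det(I+K/s)$ and $\det Q_F\ge1$.
\end{proof}

\begin{lemma}\label{lem:res}
With the tuned schedule, $\E\sum_t\rho_t^X\le\Gamma_b$ for every adversary respecting $\cK$. With the doubling schedule, for every adversary,
\[
\E\sum_t\rho_t^X\le2b+44\,\E\,\tail_{k(b)}(K),\qquad
k(b)=\Big\lfloor\frac{b}{26\log^2(eT)}\Big\rfloor .
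\]
\end{lemma}

\begin{proof}
We always have $\sum_t\rho_t^X\le\operatorname{tr}K\le T$. This settles $b=0$ in the first claim and $k(b)=0$ in the second.

For the tuned schedule, the rounds in which the sampler is open contribute $\epsilon\,\E N\le b+eb\psi_b$. Lemma~\ref{lem:count} gives $\Pr(N=b)\le(s/\epsilon)^b\sup_{\cK}\det(I+K/s)^2$ for every $s$. So the sampler closes with probability at most $(\psi_b/\epsilon)^b\le e^{-b}$, and the other rounds contribute at most $Te^{-b}$.

For the doubling schedule, let $k=k(b)\ge1$. Since $N_*\le2\log(eT)$, we have $\nu\ge12k\log(eT)$. Let $N_i$ count the acceptances at level $i$. Apply Lemma~\ref{lem:count} to $N_i$ with $\epsilon=2^i$ and $s=2^i/e$, and then Markov's inequality. Outside an event of probability at most $N_*(eT)^{-3}$, every level satisfies
\[
N_i\le2k\log(1+eT)+2e\,2^{-i}\tail_k(K)+3\log(eT)\le\nu/2+2e\,2^{-i}\tail_k(K).
\]
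In that case a completed level has $2^i\nu\le11\,\tail_k(K)$. The last level has $2^i\nu\ge12T$, so the sampler never closes. Summing over the completed levels and the next one gives $\sum_i2^iN_i\le\nu+44\,\tail_k(K)$. On every run $\sum_i2^iN_i\le2T^2$.

The open rounds contribute exactly $\E\sum_i2^iN_i$. The exceptional event, including the closed rounds, adds at most $3T^2N_*(eT)^{-3}\le1$.
\end{proof}

\subsection{Lazy Nystr\"om Online Learning}

Assume $\min(m,\tau)\ge4$ and put
\[
n=\lfloor\min(m,\tau)/4\rfloor,\qquad a=\min(r-2,n).
\]
LANOL runs two samplers with independent coins. One has cap $a$ and builds a \emph{core} $A$, whose span is always part of the feature map. The other has cap $n$ and builds a \emph{dictionary} $D$. Points accepted into $A$ are also added to $D$, without counting toward its cap, so $A\subseteq D$.

\medskip\noindent\textbf{Random Corrections:} Given a parameter $\Gamma\in[1,T]$, define
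\[
\tilde p_t=\frac{\tau}{8\Lambda(\Gamma)\sqrt{t\max(t,\Gamma)}},\qquad
p_t=\min(1,\tilde p_t),\qquad q_t=\min\Big(p_t,\frac n{2t}\Big).
\]
After seeing $(x_t,y_t)$, the learner draws a fresh $U_t$ uniformly from $[0,1]$ and forms
\begin{equation}\label{eq:est}
\hat\varphi_t=P_A\varphi_t+\frac{\mathbf 1[U_t\le p_t]}{p_t}(P_D-P_A)\varphi_t
+\frac{\mathbf 1[U_t\le q_t]}{q_t}(I-P_D)\varphi_t .
\end{equation}
The first term is available in the current map. The second needs an update but no new landmark. The third needs $x_t$ as a temporary landmark.

To enforce the limits on every run, call round $t$ \emph{blocked} if
\[
\#\{s:t/4<s<t,\ U_s\le q_s\}\ge2n\quad\text{or}\quad\#\{s<t:U_s\le p_s\}\ge\tau-2n .
\]
In a blocked round we use $\hat\varphi_t=0$ in place of \eqref{eq:est}.

\medskip\noindent\textbf{Retiring Landmarks:} Temporary landmarks must eventually be discarded. We arrange this by passing gradually from one copy of gradient descent to the next. For $j\ge0$, let $w_j$ be the function that rises linearly from $0$ at $2^{j-1}$ to $1$ at $2^j$, falls linearly to $0$ at $2^{j+1}$, and vanishes elsewhere. For $t\ge1$ the weights $w_j(t)$ sum to $1$, and at most two are positive. Put $W_j(t)=\sum_{s=1}^tw_j(s)$. Copy $j$ starts at $0$ and moves only when $w_j(t)>0$, by
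\begin{equation}\label{eq:step}
f^j_{t+1}=\Pi\Big(f^j_t-\frac{2w_j(t)}{\lambda W_j(t)}\big(\lambda f^j_t+g_t\hat\varphi_t\big)\Big).
\end{equation}
Here $g_t$ is a subgradient of $\ell(y_t,\cdot)$ at the prediction. The map $\Pi$ is the projection onto the centered ball of radius $L/\lambda$, which only rescales its argument. Algorithm~\ref{alg:lanol} gives the full method.

\begin{algorithm}[ht]
\caption{Lazy Nystr\"om Online Learning (LANOL)}\label{alg:lanol}
\KwIn{Limits $m,r,\tau$; parameter $\Gamma$; threshold schedules.}
\For{$t=1,\dots,T$}{
Announce $f_t=\sum_jw_j(t)f_t^j$ and receive $(x_t,y_t)$\;
Choose a subgradient $g_t$ of $\ell(y_t,\cdot)$ at $\ip{f_t}{\varphi_t}$\;
Draw $U_t$, form $\hat\varphi_t$, and apply \eqref{eq:step} to each copy with $w_j(t)>0$\;
Offer $x_t$ to the samplers of $A$ and $D$\;
\If{a sampler accepted $x_t$, or $t$ is unblocked and $U_t\le p_t$}{
$M_{t+1}=D\cup\{x_s:t/4<s\le t,\ s\text{ unblocked},\ U_s\le q_s\}$\;
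$V_{t+1}=\spn\big(\varphi(A)\cup\{f^j_{t+1}:w_j(t)>0\}\big)$\;
}
}
\end{algorithm}

\subsection{Analysis}

\noindent\textbf{Time and budget analysis:} We check that LANOL is an $(m,r,\tau)$-learner on every run.

There are at most $a+n\le2n$ acceptances and at most $\tau-2n$ unblocked rounds with $U_t\le p_t$. Hence there are at most $\tau$ updates.

Let $x_s$ be the newest temporary landmark in $M_{t+1}$. The others come from rounds in $(s/4,s)$, and $s$ was unblocked, so there are at most $2n$ in total. Thus $|M_{t+1}|\le a+3n\le m$. A temporary landmark enters in its own round and is kept while $s>t/4$, so $M_{t+1}\subseteq M_t\cup\{x_t\}$.

A copy with $w_j(t)>0$ has used only rounds $s>2^{j-1}>t/4$. Hence $V_{t+1}\subseteq\spn\varphi(M_{t+1})$, and $\dim V_{t+1}\le a+2\le r$. Between updates, \eqref{eq:step} only rescales a copy and adds an element of $\spn\varphi(A)$, and new copies start at $0$. So $f_t\in V_t$ throughout.

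Suppose a point takes $O(d)$ words and a kernel evaluation takes $O(d)$ time. Storing the landmark Gram matrix and Cholesky factors for $A$ and $D$ takes $O(md+m^2)$ words, the budget of~\cite{SKL} for their choice $r=0.8m$. A round costs $O(md+m^2)$ time if it needs $P_D\varphi_t$, and $O(md+r^2)$ otherwise. Since $\rho_t^D\le\rho_t^A$, this projection is needed only at updates and when the dictionary sampler's uniform coin falls below $\rho_t^A/\epsilon$.

\medskip\noindent\textbf{Regret analysis:} We can now state the main theorem.

\begin{theorem}\label{thm:main}
With the tuned schedules and $\Gamma=\Gamma_a$, against every adversary respecting $\cK$, LANOL satisfies
\begin{equation}\label{eq:main}
\E\,\Reg\le\frac{L^2}{\lambda}\Big(32\log(eT)+32\frac{\Gamma_n}{n}
+256\frac{\Gamma_a\Lambda(\Gamma_a)}{\tau}+4Te^{-n/3}\Big).
\end{equation}
With the doubling schedules and $\Gamma=1$, against every adversary, it satisfies
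\begin{equation}\label{eq:free}
\E\,\Reg\le\frac{C_0L^2}{\lambda}\Big(\log T+\frac{\E\,\tail_{k(n)}(K)}{n}
+\frac{\E\,\tail_{k(a)}(K)}{\tau}\log T+Te^{-n/3}\Big),
\end{equation}
where $C_0$ is an absolute constant.
\end{theorem}

\begin{proof}
Let $\E_t$ denote expectation given the past and $(x_t,y_t)$, before the coins of round $t$ are drawn. Put $z_t=g_t\varphi_t$ in unblocked rounds and $z_t=0$ in blocked rounds. Then $\xi_t=g_t\hat\varphi_t-z_t$ satisfies $\E_t\xi_t=0$.

\emph{Step 1: reduction to the copies.} Let $\tilde L_t(f)=\frac\lambda2\|f\|^2+\ip{z_t}{f}$. By convexity of $\ell$ and $\tilde L_t$, and since $\|f_t-f^*\|\le2L/\lambda$,
\begin{equation}\label{eq:reduce}
L_t(f_t)-L_t(f^*)\le\sum_jw_j(t)\big(\tilde L_t(f_t^j)-\tilde L_t(f^*)\big)
+\frac{2L^2}{\lambda}\mathbf 1[t\text{ blocked}].
\end{equation}
We have $\sum_{t/4<s<t}1/s\le2$, so the first count in the definition of blocking has mean at most $n$. Also
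\[
\int_0^T\frac{dx}{\sqrt{x\max(x,\Gamma)}}=2+\log(T/\Gamma)\le2\Lambda(\Gamma),
\]
so the second has mean at most $\tau/4$. A sum of independent Bernoulli variables with mean at most $\mu$ reaches $2\mu$ with probability at most $e^{-\mu/3}$. Since $\tau\ge4n$, each round is blocked with probability at most $2e^{-n/3}$.

\emph{Step 2: one copy.} Fix $j$. Write $w_t=w_j(t)$, $W_t=W_j(t)$ and $v_t=f_t^j$, and sum only over rounds $t\le T$ with $w_t>0$. Let $G_t=\lambda v_t+z_t+\xi_t$. Expanding $\|v_{t+1}-f^*\|^2$ and using that $\Pi$ is nonexpansive gives
\[
w_t\Big(\ip{G_t}{v_t-f^*}-\frac\lambda4\|v_t-f^*\|^2\Big)
\le\frac\lambda4\Big(W_{t-1}\|v_t-f^*\|^2-W_t\|v_{t+1}-f^*\|^2\Big)+\frac{w_t^2\|G_t\|^2}{\lambda W_t}.
\]
The cumulative weight starts at zero, so summation yields, on every run,
\begin{equation}\label{eq:ogd}
\sum_tw_t\Big(\ip{G_t}{v_t-f^*}-\frac\lambda4\|v_t-f^*\|^2\Big)\le\sum_t\frac{w_t^2\|G_t\|^2}{\lambda W_t}.
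\end{equation}
Define $h_t(f)=-\ip{\xi_t}{f-v_t}+\frac\lambda4\|f-v_t\|^2$. Then
\begin{equation}\label{eq:split}
\tilde L_t(v_t)-\tilde L_t(f^*)=\ip{G_t}{v_t-f^*}-\frac\lambda4\|v_t-f^*\|^2-h_t(f^*).
\end{equation}
Because $f^*$ may depend on the coins, the last term needs a separate argument. Define auxiliary iterates, starting at $0$, by
\[
u_{t+1}=u_t-\frac{2w_t}{\lambda W_t}G_t',\qquad G_t'=\nabla h_t(u_t)=-\xi_t+\frac\lambda2(u_t-v_t).
\]
We have $h_t(u_t)-h_t(f^*)=\ip{G_t'}{u_t-f^*}-\frac\lambda4\|u_t-f^*\|^2$. The derivation of \eqref{eq:ogd} therefore gives
\[
-\sum_tw_th_t(f^*)\le\sum_t\Big(\frac{w_t^2\|G_t'\|^2}{\lambda W_t}-w_th_t(u_t)\Big).
\]
Both $u_t$ and $v_t$ are determined before round $t$. So the $\E_t$-expectation of the $t$-th summand on the right is
\[
\frac{w_t^2\,\E_t\|\xi_t\|^2}{\lambda W_t}+\frac{\lambda w_t}4\Big(\frac{w_t}{W_t}-1\Big)\|u_t-v_t\|^2
\le\frac{w_t^2\,\E_t\|\xi_t\|^2}{\lambda W_t}.
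\]
Moreover $\E_t\|G_t\|^2\le4L^2+\E_t\|\xi_t\|^2$. Together with \eqref{eq:ogd} and \eqref{eq:split}, this gives
\begin{equation}\label{eq:copy}
\E\sum_tw_t\big(\tilde L_t(v_t)-\tilde L_t(f^*)\big)\le\sum_t\frac{w_t^2}{\lambda W_t}\big(4L^2+2\E\|\xi_t\|^2\big).
\end{equation}

\emph{Step 3: the weights.} We claim that $w_j(t)^2/W_j(t)\le4/t$ whenever $w_j(t)>0$. This is clear for $j=0$. For $j\ge1$ let $b=2^{j-1}$. If $t=b+i$ with $1\le i\le b$, the ratio is $2i/(b(i+1))\le2/b\le4/t$. If $t=2bx$ with $1<x<2$, then $W_j(t)\ge b/2$, and the ratio is at most $4x(2-x)^2/t\le4/t$. The sum of these ratios over $j$ is thus at most $8/t$.

\emph{Step 4: the variance.} The three terms of \eqref{eq:est} are orthogonal, so
\[
\frac{\E_t\|\xi_t\|^2}{L^2}\le\Big(\frac1{p_t}-1\Big)(\rho_t^A-\rho_t^D)+\Big(\frac1{q_t}-1\Big)\rho_t^D
\le\frac{\rho_t^A}{\tilde p_t}+\frac{2t\rho_t^D}{n}.
\]
Since $\rho_t^A\le1$ and $\sum_{t\le\Gamma}(\sqrt{\Gamma/t}-1)\le\Gamma$,
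\[
\sum_t\frac{\rho_t^A}{t\tilde p_t}=\frac{8\Lambda(\Gamma)}\tau\sum_t\rho_t^A\max\big(1,\sqrt{\Gamma/t}\big)
\le\frac{8\Lambda(\Gamma)}\tau\Big(\Gamma+\sum_t\rho_t^A\Big).
\]
Summing \eqref{eq:copy} over $j$ and using \eqref{eq:reduce}, we obtain
\[
\frac{\lambda}{L^2}\E\,\Reg\le32\log(eT)+\frac{32}n\E\sum_t\rho_t^D
+\frac{128\Lambda(\Gamma)}\tau\Big(\Gamma+\E\sum_t\rho_t^A\Big)+4Te^{-n/3}.
\]
Both claims now follow from Lemma~\ref{lem:res}, with $a\le\tau$ used for the second.
\end{proof}

Theorem~\ref{thm:main} differs from \eqref{eq:old} in three ways. The optimization term falls from $\sqrt T$ to $\log T$. The trajectory-dependent penalty $\tau(R+C)$ disappears. Finally, the last term of \eqref{eq:old} is at least $\mu_{r+1}/(2\lambda)$ for every $m$ and $\tau$, whereas our approximation terms fall to the level of $\log T$ as $m$ and $\tau$ grow, even when $r=2$.

The $O(\sqrt T)$ conclusion in~\cite{SKL} takes $m$ and $\tau$ of order $\sqrt T$ and carries an error estimate for the standard Nystr\"om method over to online $k$-means landmarks. Since $\Gamma_b\le T$, \eqref{eq:main} gives that rate in expectation on every stream, with no such assumption and with rank $2$.

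\section{Lower Bounds and Minimax Rates}\label{sec:lower}

We first construct hard streams, then match them with Theorem~\ref{thm:main}, and finally consider deterministic selection rules.

\subsection{Hard Streams}

All constructions use the loss $\ell(y,u)=-Lu$. With $v_t=\lambda f_t/L$, completing the square gives $\Reg=\frac{L^2}{2\lambda}\mathcal R$, where
\[
\mathcal R=\sum_t\|v_t-\varphi_t\|^2-\min_v\sum_t\|v-\varphi_t\|^2 .
\]
Suppose that $t$ points have mean $c$, and we append $l$ points $c+\delta_1,\dots,c+\delta_l$. Then the mean moves by $\sum_i\delta_i/(t+l)$, and the minimum above increases by
\begin{equation}\label{eq:sse}
\sum_i\|\delta_i\|^2-\frac{\|\sum_i\delta_i\|^2}{t+l}.
\end{equation}
Parts (a) and (b) below are standard in spirit~\cite{TW,ABRT,LL22} and are included for completeness. Parts (c) and (d) give the cost of limiting updates. Part (d) builds on the orthogonal adversaries of~\cite{ABRT,Chen}.

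\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. For each item there is a kernel such that every $(m,r,\tau)$-learner has an adversary as described.
\begin{itemize}
\item[(a)] $\operatorname{rank}K\le1$ and $\E\mathcal R\ge c_0\log T$.
\item[(b)] For $0<\Delta\le T$: $\operatorname{rank}K\le2m$, $\operatorname{tr}K\le\Delta$ and $\E\mathcal R\ge c_0\Delta/m$.
\item[(c)] For $1\le\Delta\le T$: $\tail_1(K)\le\Delta$ and $\mathcal R\ge c_0\Delta\Lambda(\Delta)/\tau$ on every run.
\item[(d)] For $2\le\Delta\le T$: $\operatorname{rank}K\le8\bar r$, $\tail_1(K)\le\Delta$ and $\E\mathcal R\ge c_0\Delta\min(\Lambda(\Delta),\tau)/\tau$.
\end{itemize}
In (a)--(c) the stream is chosen in advance. In (d) the adversary sees only the announced models.
\end{theorem}

\begin{proof}
We use the linear kernel except in (b).

(a) Let $x_1=0$, and let $c_t$ be the mean of $x_1,\dots,x_t\in\R$. For $t\ge2$ draw $x_t\in\{-1,1\}$ with conditional mean $c_{t-1}$. Then $\E(v_t-x_t)^2\ge\E(1-c_{t-1}^2)=\E(x_t-c_{t-1})^2$. By \eqref{eq:sse}, $\E\mathcal R\ge\sum_{t=2}^T\E(1-c_{t-1}^2)/t$. Also $\E(1-c_t^2)=(1-t^{-2})\E(1-c_{t-1}^2)$, so $\E(1-c_t^2)=(t+1)/(2t)\ge1/2$.

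(b) Let $\kappa(x,x')=(\Delta/T)\mathbf 1[x=x']$. Draw the $x_t$ independently and uniformly from $2m$ points, and let $\bar\varphi=\E\varphi_t$. The model $v_t$ is orthogonal to the features of at least $m$ of these points, so $\|v_t-\bar\varphi\|^2\ge\Delta/(4mT)$. Comparing with $v=\bar\varphi$ gives $\E\mathcal R\ge\sum_t\E\|v_t-\bar\varphi\|^2\ge\Delta/(4m)$.

(c) For $\beta>0$ let $H=\sum_{t=1}^T1/(t+2\beta)$. The product $\beta H$ increases continuously from $0$ to $T/2$, so we can choose $\beta$ with $\beta H=\Delta/4$. The inequality $\beta H\ge\beta T/(T+2\beta)$ gives first $\beta\le T/2$ and then $\beta\le\Delta/2$. Hence
\[
H\ge\log\Big(1+\frac T{1+2\beta}\Big)\ge\log\Big(1+\frac T{2\Delta}\Big)\ge\frac{\Lambda(\Delta)}3 .
\]
Let $e_0,\dots,e_T$ be orthonormal, let $\sigma_t^2=\beta/(t+2\beta)$ for $t\ge0$, and put $x_t=\sigma_0e_0+\sigma_te_t$. Then $\|x_t\|\le1$ and $\tail_1(K)\le\beta H\le\Delta$.

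Let $S$ consist of $0$ and the rounds whose point ever becomes a landmark, so $|S|\le\tau+1$. Write $v_t=\sum_{s\in S,\,0<s<t}b_sx_s$ and put $b_0=1-\sum_{s>0}b_s$. These coefficients sum to $1$, so Cauchy--Schwarz gives
\[
\|v_t-x_t\|^2-\|\sigma_0e_0-x_t\|^2=\sum_{s\in S,\,s<t}b_s^2\sigma_s^2\ge\frac1{\Theta_t},
\qquad\Theta_t=\sum_{s\in S,\,s<t}\frac{s+2\beta}{\beta}.
\]
Since $\sum_{t>s}(t+2\beta)^{-2}\le(s+2\beta)^{-1}$, we have $\sum_t\Theta_t/(t+2\beta)^2\le|S|/\beta$. A second use of Cauchy--Schwarz gives
\begin{equation}\label{eq:stored}
\mathcal R\ge\sum_t\frac1{\Theta_t}\ge\frac{\beta H^2}{|S|}\ge\frac{\Delta\Lambda(\Delta)}{12|S|}.
\end{equation}

(d) We work in dimension $4(\bar r+1)\le8\bar r$. Let $T'$ be the largest power of two not exceeding $T$, and set
\[
J=\min\{\tau,\ 1+\lfloor\log_2(T/\Delta)\rfloor\},\qquad t_j=T'2^{j-J-1},\qquad
\beta=\frac\Delta{80J},\qquad\sigma_j^2=\frac\beta{t_j}.
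\]
Then $t_1$ is an integer and $t_1\ge\Delta/4$. For $j=1,\dots,J$, \emph{stage} $j$ consists of the rounds in $(t_j,2t_j]$. Before stage $1$ the adversary plays $0$. After stage $J$ it repeats the mean $c^*$ of the first $T'$ points. By \eqref{eq:sse}, these rounds do not decrease $\mathcal R$.

Each stage is divided into blocks. At the start of a block, let $c$ be the mean of all earlier points, and draw a fresh uniformly random unit vector $\theta$. In round $t$, let $u_t$ be the component of $\theta$ orthogonal to $c$ and to all models announced in this block, including $v_t$. If $\|u_t\|^2\ge1/2$, play $x_t=c+\sigma_ju_t$. Otherwise end the block and start a new one in the same round. Blocks may be empty, and a block also ends with its stage.

\emph{Spectrum.} A block of length $l$ in stage $j$ moves the mean by at most $\sigma_jl/t_j$. The whole stage thus moves it by at most $\sigma_j$. Since $\sigma_j+\sum_{i\ge j}\sigma_i\le\sqrt{20}\,\sigma_j$, every point of stage $j$ satisfies $\|x_t\|^2\le20\sigma_1^2\le1$ and $\|x_t-c^*\|^2\le20\sigma_j^2$. Measuring distances to $\spn\{c^*\}$ gives $\tail_1(K)\le20J\beta\le\Delta$.

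\emph{Number of blocks.} Let $V$ be the learner's subspace when a block starts. Call the block \emph{good} if the projection of $\theta$ onto $V+\spn\{c\}$ has squared norm at most $1/2$. This squared norm has conditional mean at most $1/4$, so each block is good with conditional probability at least $1/2$. A good block ends before the end of its stage only if it contains an update. There are therefore at most $\tau+J\le2\tau$ good blocks. If stage $j$ has $B_j$ blocks, it follows that $\E\sum_jB_j\le4\tau$.

\emph{Regret.} Since $u_t$ is orthogonal to $c-v_t$, we have $\|x_t-v_t\|^2\ge\sigma_j^2\|u_t\|^2$. Also $\ip{u_t}{\theta}=\|u_t\|^2\ge1/2$, so $\|\sum_tu_t\|\ge l/2$ over a block of length $l$. By \eqref{eq:sse}, the block adds at least $\sigma_j^2l^2/(8t_j)$ to $\mathcal R$. The lengths in stage $j$ sum to $t_j$, so the stage adds at least $\beta/(8B_j)$. By Cauchy--Schwarz and Jensen's inequality,
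\[
\E\mathcal R\ge\frac{\beta J^2}{8\,\E\sum_jB_j}\ge\frac{\Delta J}{2560\,\tau}.
\]
Finally, $J\ge\frac12\min(\Lambda(\Delta),\tau)$.
\end{proof}

Parts (a), (b) and (d) do not use that the landmarks are data points, provided $\bar r$ is replaced by $r$ in (d). They therefore also apply to centroid landmarks such as those of NOLANA.

\subsection{Minimax Rates}

Let $\mathcal R^*(\cK)$ be the minimax value of $(\lambda/L^2)\E\,\Reg$ over $(m,r,\tau)$-learners and adversaries respecting $\cK$, for the worst admissible kernel and loss. We write $\lesssim$ and $\asymp$ for inequality and equality up to constant factors. These constants are absolute, except that in (iii) they depend on $\alpha$.

\begin{theorem}\label{thm:minimax}
Let $T\ge2$, $m\ge r\ge2$, $\tau\ge1$ and $\bar r=\min(r,\tau)$.
\begin{itemize}
\item[(i)] If $\cK$ contains all kernel matrices, then
\[
\mathcal R^*\asymp\log T+\frac Tm+\frac T\tau .
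\]
\item[(ii)] If $\cK=\{K:\tail_k(K)\le\Delta\}$ with $k\ge1$ and $1\le\Delta\le T$, and if $\bar r\ge28k\Lambda(\Delta)$, then
\[
\mathcal R^*\asymp\log T+\frac\Delta m+\frac\Delta\tau\log\frac{eT}\Delta .
\]
\item[(iii)] If $\cK=\{K:\mu_i\le Ti^{-\alpha}\text{ for all }i\}$ with $\alpha>1$, then
\[
\mathcal R^*\asymp\log T+\frac T{m^\alpha}+\frac{T\log(2\bar r)}{\tau\,\bar r^{\,\alpha-1}} .
\]
\end{itemize}
\end{theorem}

\begin{proof}
If $\min(m,\tau)<4$, case (ii) does not arise. The other two rates are then of order $T$, which $f_t=0$ attains. Otherwise we use \eqref{eq:main}, noting that $n\asymp\min(m,\tau)$, $a\le\tau$ and $a+1\ge\bar r/4$. Let $\Phi(x)=x\Lambda(x)$ on $(0,T]$, with $\Phi(0)=0$ and $\Phi(x)=T$ for $x>T$. This function is nondecreasing and concave, hence subadditive. Consequently
\begin{equation}\label{eq:Phi}
\Gamma_a\lesssim a+x\quad\text{implies}\quad\Phi(\Gamma_a)/\tau\lesssim\log T+\Phi(x)/\tau .
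\end{equation}

(i) The upper bound follows from $\Gamma_n\le T$, $\Phi\le T$ and $e^{-n/3}\le3/n$. The lower bound follows from Theorem~\ref{thm:lower}(a)--(c) with $\Delta=T$.

(ii) Each $b\in\{a,n\}$ satisfies $b\ge6k\Lambda(\Delta)$. Take $s=\Delta/b$. Since $\operatorname{tr}K\le T$, the AM--GM inequality for the first $k$ eigenvalues gives
\[
\det(I+K/s)\le\Big(1+\frac{Tb}{k\Delta}\Big)^ke^{b}\le\Big(\frac T\Delta\Big)^k\Big(1+\frac bk\Big)^ke^b\le e^{3b}.
\]
So $\psi_b\le e^6\Delta/b$. As $Te^{-b}\le\Delta$, we get $\Gamma_b\lesssim b+\Delta$. Also $Te^{-n/3}\le\Delta e^{-n/6}\le6\Delta/n$. The upper bound follows from \eqref{eq:main} and \eqref{eq:Phi}, and the lower bound from Theorem~\ref{thm:lower}(a)--(c).

(iii) For $b\ge1$ take $s=Tb^{-\alpha}$. Then
\[
\log\det(I+K/s)\le\sum_{i\ge1}\log\big(1+(b/i)^\alpha\big)\le b\int_0^\infty\log(1+x^{-\alpha})\,dx\lesssim b .
\]
Thus $\psi_b\lesssim Tb^{-\alpha}$, and $\Gamma_b\lesssim b+T(b+1)^{1-\alpha}$ for all $b\ge0$. It follows that
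\[
\Gamma_n/n+Te^{-n/3}\lesssim1+Tm^{-\alpha}+T\tau^{-\alpha}\le1+Tm^{-\alpha}+T\bar r^{\,1-\alpha}/\tau .
\]
Applying \eqref{eq:Phi} with $x=T\bar r^{\,1-\alpha}$ completes the upper bound.

For the lower bound, Theorem~\ref{thm:lower}(a) gives the first term. Part (b) with $\Delta=T(2m)^{1-\alpha}$ gives the second. That stream lies in the class because $\mu_i\le\Delta/i\le Ti^{-\alpha}$ for $i\le2m$.

For the third term take $\Delta=\frac12T(8\bar r)^{1-\alpha}$. If $\Delta<2$, the term is $O(1)$ and there is nothing to prove. Otherwise apply part (d). Its stream lies in the class, since $\mu_1\le T$ and $\mu_i\le\Delta/(i-1)\le Ti^{-\alpha}$ for $2\le i\le8\bar r$. Finally, $\log(2\bar r)\lesssim\min(\Lambda(\Delta),\tau)$.
\end{proof}

The theorem also measures the value of replacing landmarks. A learner that never discards one has $|S|\le m+1$ in \eqref{eq:stored}, so in class (ii) it pays at least a constant times $\Delta\Lambda(\Delta)/m$. With $\tau\ge m\Lambda(\Delta)$ updates, LANOL reduces this term to $\Delta/m$. Further updates do not improve the rate.

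\subsection{Deterministic Selection}

Call a learner \emph{kernel-only} if it sees the input $x_t$ only through $\kappa(x_t,x_t)$ and the values $\kappa(x_t,u)$ for $u\in M_t$. NOGD and ALD dictionaries are deterministic and kernel-only. LANOL is randomized and kernel-only.

\begin{proposition}\label{prop:det}
Let $\tau\le T/2$. For every deterministic kernel-only $(m,r,\tau)$-learner, there is a fixed stream for the linear kernel, in class (iii), on which
\[
\mathcal R\ge\frac T4\min\{1,\ T(\tau+1)^{-\alpha}\}.
\]
\end{proposition}

\begin{proof}
Let $\sigma^2=\min\{1,T(\tau+1)^{-\alpha}\}$. Run the learner with a constant label and the answers $\kappa(x_t,x_t)=\sigma^2$ and $\kappa(x_t,u)=0$. Let $S$ be the set of rounds in which it stores the point. With $e_0,\dots,e_T$ orthonormal, put $x_t=\sigma e_t$ for $t\in S$ and $x_t=\sigma e_0$ otherwise.

This stream produces the same answers, so the learner behaves identically and $v_t\perp x_t$. Hence $\mathcal R\ge\|\sum_tx_t\|^2/T\ge\sigma^2(T-\tau)^2/T$. The kernel matrix has $\mu_1\le T$ and at most $\tau$ further nonzero eigenvalues, each equal to $\sigma^2$. It therefore lies in the class.
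\end{proof}

At $m=r=\tau=\lceil T^{1/\alpha}\rceil$ and large $T$, every such learner has worst-case regret $\Omega(TL^2/\lambda)$. LANOL has expected regret $O((L^2/\lambda)\log T)$ with the same resources.

\section{Conclusion}

We determined how the regret of adaptive Nystr\"om learning depends on the number of landmarks, the rank of the map and the number of updates. Residual sampling with rare unbiased corrections attains the minimax rate, up to constants, for the three classes of Theorem~\ref{thm:minimax}. Without knowledge of the class, bound \eqref{eq:free} applies.

The rates (i) and (ii) are also optimal for streams fixed in advance. The lower bound for the last term of (iii) uses an adversary that reacts to the announced model, which yields a fixed hard stream when the learner is deterministic. Whether a randomized learner can improve that term on fixed streams remains open.

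\end{document}
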